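# Forecasting with a Panel Tobit Model When the Error Distribution Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a dynamic panel Tobit model with a lagged latent variable and unit-specific intercepts and variances, leaving the distributions of both the errors and the correlated random effects unspecified. With positive persistence, bounded intercepts and log variances, and two mild tail conditions, six observations per unit identify the common coefficients and the error distribution. No smoothness or completeness assumption is needed. If the latent initial condition is bounded below, the forecasts for all units are identified under every random effects distribution if and only if the right tail of the errors is not mean-periodic, a generalization of memorylessness. Without persistence, identification can fail in panels of any length. The main tool is a uniqueness theorem for location-scale mixtures observed on an arbitrarily narrow cone. As an application, Bayesian set forecasts attain their nominal average coverage in the frequentist sense, without Normality.

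JEL CLASSIFICATION: C11, C14, C23, C24, C53

KEY WORDS: Censoring, heteroskedasticity, nonparametric identification, panel data, set forecasts, Tobit model.

## 1 Introduction

This paper asks whether a short panel of censored observations determines the distribution of future outcomes when the error distribution is unknown. Liu, Moon, and Schorfheide (2023), henceforth LMS, forecast bank charge-off rates with a dynamic Tobit model in which every bank has its own intercept and variance. They model the distribution of these coefficients flexibly, and they find that heterogeneous variances are essential for accurate density and set forecasts. Their errors are Normal.

Normality could matter a great deal. Tobit estimators are generally inconsistent without it (Arabmazar and Schmidt, 1982). Moreover, 61% of the banks in one of the LMS baseline samples never report a charge-off. Forecasts and stress tests for such banks depend on how far below zero their latent outcomes lie, which is never observed. One would like to know whether these forecasts are learned from the cross section or supplied by the functional form.

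Persistence suggests a way to learn them. A very large outcome keeps a unit above zero for several periods, and during this time its shocks are seen without censoring. But such units are heavily selected. With Normal errors and a common initial value, for instance, only the units with the largest variance remain as the outcome grows. The main difficulty is to recover all the others.

We make three contributions. First, we prove that four replicates from a location-scale mixture determine the mixing distribution even if their law is known only on a narrow cone around one coordinate axis (Theorem 2.3). The errors need not have a density, finite moments, or a nonvanishing characteristic function. This result undoes the selection.

Second, we characterize identification in the heteroskedastic dynamic Tobit model (Theorems 2.1 and 2.2). Under our assumptions, the common coefficients and the error distribution are always identified. So are the forecasts for units with an early positive outcome. The remaining forecasts depend on the censored initial condition. When it is bounded below, we give a necessary and sufficient condition on the errors for their identification. The condition holds for Normal, logistic, Student-$t$, and Lognormal errors, and fails for Laplace errors.

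Third, we show that Bayesian forecasts with a nonparametric prior on the error distribution approach those of an oracle who knows the model (Theorem 3.1). The resulting set forecasts have correct average coverage under the true distribution. By comparison, the coverage theorem of LMS concerns a finite-dimensional model and averages over the prior.

Our results connect three literatures. For censored panels, Honoré (1992, 1993) and Hu (2002) construct moment conditions for the common coefficients that need no parametric error distribution, and Khan, Ponomareva, and Tamer (2016) characterize identified sets under endogenous censoring. These approaches do not deliver the distribution of the unit effects, which forecasting requires. Closest in aim are Shiu and Hu (2013) and Hu and Shiu (2018), who identify dynamic censored models from completeness conditions. We prove the completeness property that we need.

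For uncensored data, Kotlarski (1967) identifies the distributions of an additive effect and an error from repeated measurements. Evdokimov and White (2012) and Gassiat, Le Corff, and Lehéricy (2022) weaken his conditions, and Horowitz and Markatou (1996) and Arellano and Bonhomme (2012) develop deconvolution methods for linear panels. Our first step combines Kotlarski's argument with identification at infinity (Chamberlain, 1986).

Finally, probabilists have studied when a convolution is determined by its restriction to a half-line; see Ulanovskii (1988) and Kwaśnicki (2020). Lemma B.2 uses standard arguments of that kind. To our knowledge, none of these literatures identifies a censored panel with both heterogeneous variances and an unknown error distribution.

Section 2 presents the model and the identification results. Section 3 treats density and set forecasts, and Section 4 concludes. All proofs are in the Appendix.

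## 2 Model Specification and Identification

We consider the model

$$
y_{it}=\max\{y_{it}^*,0\},\qquad y_{it}^*=\lambda_i+\rho y_{it-1}^*+\beta'x_{it-1}+\sigma_iu_{it}. \tag{1}
$$

The outcomes $y_{i0},\ldots,y_{iT}$ and the regressors are observed. The errors $u_{it}$, $t\ge1$, are iid with distribution $F$ and independent of $(\lambda_i,\sigma_i,y_{i0}^*)$ and the regressors. The correlated random effects distribution $\Gamma$ of $(\lambda_i,\sigma_i,y_{i0}^*)$ may depend arbitrarily on the regressor path.

We omit the index $i$ where possible. We write $y_{0:t}=(y_0,\ldots,y_t)$, $\bar F(a)=\mathbb P\{u>a\}$, $u^\pm=\max\{\pm u,0\}$, and $\|u\|_p=(\mathbb E|u|^p)^{1/p}\in[0,\infty]$.

### 2.1 Structures and Assumptions

A *structure* is a vector $\theta=(\rho,\beta,F,\Gamma)$. For $b>0$, replacing $(\lambda,\sigma,u)$ by $(\lambda+c\sigma,\ b\sigma,\ (u-c)/b)$ leaves (1) unchanged. We call this a *renormalization*.

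**Assumption 1.** Given the regressors, $(\lambda,\sigma)$ has compact support in $\mathbb R\times(0,\infty)$. If there are regressors, $x_2-x_1$ is not confined to a proper linear subspace.

**Assumption 2.** The coefficient $\rho$ is positive, and

(i) $\mathbb E\exp\{(u^+)^r\}=\infty$ for some integer $r\ge1$;

(ii) for some $C<\infty$, $\|u^-\|_p\le C\|u^+\|_p$ for all large $p$.

The support in Assumption 1 need not be known, and $\lambda$, $\sigma$, and $y_0^*$ may be dependent in any way. Assumption 2(i) excludes right tails that are thinner than every $\exp(-a^r)$. Assumption 2(ii) says that the left tail is no heavier than the right tail, up to scale. Given (i), it holds for symmetric errors, errors bounded below, and finite Normal mixtures. Both conditions hold whenever some moment of $u^+$ is infinite.

**Sequentially Exogenous Regressors.** The results extend to a unit-level version of the feedback allowed by LMS. Suppose that $x_t$, given the unit's effects and history, has a positive density that depends only on $y_{0:t}$ and past regressors. This density is identified. Dividing it out of the likelihood leaves, for almost every path, the law of (1) with the regressors held fixed. Our proofs use only these laws.

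### 2.2 Identification of Predictive Distributions

We call the right tail of $F$ *mean-periodic*, adapting a term from harmonic analysis, if there is a nonzero, compactly supported, finite signed measure $\nu$ with

$$
\int\bar F(a-v)\,\nu(dv)=0\quad\text{for all large }a. \tag{2}
$$

Equivalently, $\nu*F$ vanishes on a right half-line. A memoryless tail, for which $\bar F(a+1)=e^{-\kappa}\bar F(a)$, is the simplest example.

**Theorem 2.1.** *Let $T\ge5$ and let $\theta$ satisfy Assumptions 1 and 2. Let $\tilde\theta$ be any structure that satisfies Assumption 1 and generates the same distribution of observables. After a renormalization of $\tilde\theta$, the following statements hold.*

*(i) We have $(\tilde\rho,\tilde\beta,\tilde F)=(\rho,\beta,F)$. For $0\le t\le T-4$, the two laws of $(\lambda,\sigma,y_{0:t})$ agree on $\{y_t>0\}$.*

*(ii) We also have $\tilde\Gamma=\Gamma$ under any one of these conditions:*

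- *(a) the right tail of $F$ is not mean-periodic, and $y_0^*$ is bounded below in both structures;*
- *(b) $\mathbb Ee^{su}<\infty$ for all $s>0$;*
- *(c) $\mathbb Ee^{su}=\infty$ for all $s>0$, and $\mathbb Ee^{-\epsilon y_0^*}<\infty$ for some $\epsilon>0$ in both structures.*

No restriction is placed on $\tilde F$ or $\tilde\rho$. Part (i) identifies the predictive distribution, at every horizon and for given future regressors, of each unit with a positive outcome by period $T-4$. Part (ii) identifies the entire structure. This includes the forecasts for all-zero units and the intensive and extensive margins of a stress scenario.

Condition (a) is usually easy to check. By Lemma B.2, a mean-periodic tail with unbounded support must have $\mathbb Ee^{su}$ finite for some $s>0$ but not for all. A real-analytic density, such as the logistic, never has a mean-periodic tail. Indeed, $\nu*F$ would then have a real-analytic density and vanish everywhere. The Fourier transform of $\nu$, which is entire, would vanish near zero.

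### 2.3 Limits to Identification

The next result shows that mean-periodic tails always cause a failure, and that persistence cannot be dispensed with.

**Theorem 2.2.** *Fix any $T\ge1$ and omit the regressors. In each of the following cases there are two compactly supported distributions $\Gamma$ and $\tilde\Gamma$ that generate the same law of $y_{0:T}$ but different laws of $y_{T+1}$ given $y_{0:T}=0$:*

*(i) $\rho>0$, and $F$ is any distribution with a mean-periodic right tail;*

*(ii) $\rho=0$, and $F$ is a Pareto distribution.*

Together, Theorems 2.1(ii)(a) and 2.2(i) give a characterization. Under Assumptions 1 and 2, with $T\ge5$ and initial conditions bounded below, **forecasts are identified for every $\Gamma$ if and only if the right tail of $F$ is not mean-periodic.**

Pareto errors satisfy our tail conditions and are not mean-periodic. With these errors, six observations suffice for every $\rho>0$, whereas no finite number suffices at $\rho=0$.

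### 2.4 Completeness on a Cone

Let $z_t=\lambda+\sigma u_t$. For a finite signed measure $\nu$ on the values of $(\lambda,\sigma)$, the *signed law* of $z$ under $\nu$ is $\int\mathbb P\{z\in\cdot\mid\lambda,\sigma\}\,d\nu$. For $a,c>0$, define

$$
\mathcal C(a,c)=\big\{z\in\mathbb R^4:\ z_0>a,\ \ |z_t|\le cz_0\text{ for }t=1,2,3\big\}.
$$

**Theorem 2.3.** *Let $F$ satisfy conditions (i) and (ii) of Assumption 2, and let $\nu$ have compact support in $\mathbb R\times(0,\infty)$. If the signed law of $(z_0,\ldots,z_3)$ under $\nu$ vanishes on some $\mathcal C(a,c)$, then $\nu=0$.*

The cone describes one large shock followed by three moderate ones. When $\rho>0$, such a sequence escapes censoring.

If some moment of $u^+$ is infinite, the selection caused by the large shock stays bounded along a suitable sequence of thresholds. Otherwise we use two of the moderate shocks to construct unbiased estimators of the powers of $\lambda$. With these we remove $\lambda$ from high moments of the large shock. The error caused by restricting attention to the cone is exponentially small in the order of the moment. This forces $\nu$ to vanish near the largest $\sigma$ in its own support, which is a contradiction.

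## 3 Density and Set Forecasts

We now omit the regressors and consider $N$ independent units with histories $Y_i=y_{i,0:T}$. Fix a horizon $h$. Let $P_\theta$ be the law of $(Y_i,y_{iT+h})$, and let $\|P-Q\|=\sup_B|P(B)-Q(B)|$.

A prior $\Pi$ on structures yields posterior predictive distributions $\hat P_i$ for $y_{iT+h}$. Their average distance from the oracle forecasts under the true structure $\theta_0$ is

$$
\varepsilon_N=\frac1N\sum_{i=1}^N\big\|\hat P_i-P_{\theta_0}(\cdot\mid Y_i)\big\|.
$$

**Theorem 3.1.** *Suppose that:*

*(i) $T\ge5$, and $\theta_0$ satisfies Assumption 2 with a right tail that is not mean-periodic;*

*(ii) $\Pi$ is concentrated on a set $\Theta\ni\theta_0$ of structures that satisfy Assumption 1 and have $y_0^*$ bounded below, and $\{P_\theta:\theta\in\Theta\}$ is compact in total variation;*

*(iii) every Kullback–Leibler neighborhood of the true law of $Y_i$ has positive prior probability.*

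*Then $\mathbb E_{\theta_0}\varepsilon_N\to0$. Any set forecasts $C_i$, computed from $Y_{1:N}$, with $N^{-1}\sum_i\hat P_i(C_i)=1-\alpha$ satisfy*

$$
\frac1N\sum_{i=1}^N\mathbb I\{y_{iT+h}\in C_i\}\stackrel{p}{\longrightarrow}1-\alpha\quad\text{under }\theta_0.
$$

*If the $C_i$ minimize average length subject to average posterior coverage of at least $1-\alpha$, then no sets $C_i^\circ$ with $N^{-1}\sum_iP_{\theta_0}(C_i^\circ\mid Y_i)\ge1-\alpha+\varepsilon_N$ have smaller average length.*

The last statement applies to the common-threshold sets of LMS, and the competing sets may be constructed with knowledge of $\theta_0$.

Condition (ii) permits infinite-dimensional classes. For example, let $\rho$ range over a compact interval, and let $F$ and $\Gamma$ range over $L^1$-compact sets of densities, with $\Gamma$ supported on a fixed box on which $\sigma>0$. Then $\theta\mapsto P_\theta$ is continuous, because translation is continuous in $L^1$.

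## 4 Conclusion

Under our assumptions, Normality is not needed to identify forecasts in the heteroskedastic dynamic panel Tobit model. Persistence reveals the error distribution and the heterogeneous coefficients. With initial conditions bounded below, the only obstruction is a mean-periodic tail, which hides how far below zero a unit started.

Several questions remain open. We assume bounded intercepts and log variances, so the results cover the mixture specifications of LMS only after truncation. We do not know whether Assumption 2 can be weakened to $\rho>0$ and unbounded right support, or whether $T=5$ is minimal. Finally, the proof relies on rare events and gives no rate of convergence.

# Appendix

## A Proof of Theorem 2.3

### A.1 Two Lemmas

**Lemma A.1.** *Let $u$ be nondegenerate, with mean zero and all moments finite. For each $j\ge0$ there is a function $H_j$ such that, for all $\lambda$ and all $\sigma>0$,*

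$$
\mathbb EH_j(z_1,z_2)=\lambda^j,\qquad|H_j(z_1,z_2)|\le\big(4j\max\{|z_1|,|z_2|\}\big)^j.
$$

*Here $0^0=1$.*

**Proof.** Take $H_0=1$ and fix $j\ge1$. Let $\Delta=|u_1-u_2|$ and $d_k=\mathbb E\Delta^k>0$. For $0\le l\le j$, put

$$
R_l=z_1^l|z_1-z_2|^{j-l},\qquad g_l=d_{j-l}\lambda^l\sigma^{j-l}.
$$

Expanding $z_1^l$ gives

$$
\mathbb ER_l=g_l+\sum_{k=1}^l\binom lk\alpha_{kl}\,g_{l-k},\qquad\alpha_{kl}=\frac{\mathbb E[u_1^k\Delta^{j-l}]}{d_{j-l+k}}.
$$

Jensen's inequality gives $\|u_1\|_p\le\|\Delta\|_p$, so $|\alpha_{kl}|\le1$ by Hölder's inequality.

Solving this triangular system expresses $g_l$ as a linear combination of $\mathbb ER_0,\ldots,\mathbb ER_l$, with coefficients free of $(\lambda,\sigma)$. The sum $t_l$ of their absolute values satisfies $t_l\le1+\sum_{k=1}^l\binom lkt_{l-k}$. Hence $t_l/l!\le1+\sum_{k<l}t_k/k!$, and $t_l\le2^ll!$ by induction.

Let $H_j$ be the combination of the $R_l$ that corresponds to $g_j=\lambda^j$. The bound follows from $|R_l|\le(2\max\{|z_1|,|z_2|\})^j$. ∎

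The next lemma is a variant of Mikusiński's classical theorem on bounded moments. Its proof uses incomplete polynomials in the sense of Lorentz (1977).

**Lemma A.2.** *For every $\kappa>0$ there is $\sigma_*<1$ with the following property. Let $\zeta$ be a finite complex measure on $(0,1]$. Suppose that, for infinitely many integers $m$,*

$$
\Big|\int\sigma^n\,d\zeta\Big|\le e^{-\kappa m}\quad\text{for all integers }n\in[m,2m].
$$

*Then $\zeta$ vanishes on $(\sigma_*,1]$.*

**Proof.** For $\epsilon\in(0,1)$, set $l=\lfloor\epsilon m\rfloor$ and

$$
h_m(\sigma)=\sigma^m\sum_{j=0}^l\binom{m+j-1}{j}(1-\sigma)^j.
$$

This is the probability that at most $l$ failures precede the $m$th success in trials with success probability $\sigma$. Thus $0\le h_m\le1$. By the law of large numbers, $h_m(\sigma)\to\mathbb I\{\sigma>1/(1+\epsilon)\}$ for $\sigma\ne1/(1+\epsilon)$.

The polynomial $h_m$ involves only the powers $m,\ldots,m+l$. Its coefficients have absolute sum at most $2^l\binom{m+l}{l}\le(4e/\epsilon)^{\epsilon m}$. Choose $\epsilon_0\in(0,1)$ so that $\epsilon\log(4e/\epsilon)<\kappa$ for $\epsilon\le\epsilon_0$, and let $\sigma_*=1/(1+\epsilon_0)$.

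For these $\epsilon$, we have $\int h_m\,d\zeta\to0$ along the given sequence. Dominated convergence yields $\zeta((b,1])=0$ for every $b\in(\sigma_*,1)$ that is not an atom of $\zeta$. The claim follows. ∎

### A.2 Proof of the Theorem

Let $\varphi$ be the characteristic function of $F$, and put

$$
g_\xi(\lambda,\sigma)=\mathbb Ee^{\mathrm i\xi z_3}=e^{\mathrm i\xi\lambda}\varphi(\sigma\xi).
$$

Both cases below end with the following observation about a compactly supported signed measure $\mu$.

> (∗) If the $\sigma$-marginal of $g_\xi\mu$ vanishes on a Borel set $B$ for every $\xi$, then $\mu$ vanishes on $\mathbb R\times B$.

Indeed, for small $|\xi|$ the factor $\varphi(\sigma\xi)$ is bounded away from zero and can be divided out. For each Borel set $B_1\subset B$, the entire function $\xi\mapsto\int_{\mathbb R\times B_1}e^{\mathrm i\xi\lambda}d\mu$ then vanishes near zero, and hence everywhere.

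**Case 1: $\mathbb E(u^+)^p=\infty$ for some $p$.** The function $v^{p+1}\bar F(v)$ is unbounded on $(0,\infty)$. Choose $a_n\in(0,n]$ at which it attains at least half its supremum over $(0,n]$. This is the device of Pólya peaks. Then $a_n\to\infty$ and

$$
\bar F(v)\le2(a_n/v)^{p+1}\bar F(a_n)\quad\text{for }0<v\le a_n.
$$

Let $\underline\sigma\le\sigma\le\bar\sigma$ on the support of $\nu$, and put $b=\underline\sigma/2$. For large $n$, the weights

$$
w_n(\lambda,\sigma)=\frac{\mathbb P\{z_0>ba_n\mid\lambda,\sigma\}}{\bar F(a_n)}
$$

lie between $1$ and $2(2\bar\sigma/b)^{p+1}$ on that support. A subsequence converges weakly in $L^2(|\nu|)$ to a bounded function $w\ge1$.

If $B\subset\mathbb R^3$ is bounded, then $(ba_n,\infty)\times B\subset\mathcal C(a,c)$ for large $n$. Therefore $\int w_n\mathbb P\{z_{1:3}\in B\mid\lambda,\sigma\}\,d\nu=0$. Passing to the limit shows that the signed law of $z_{1:3}$ under $w\nu$ is zero.

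Integrating $|z_1-z_2|^{\mathrm is}\,\mathbb I\{z_1\ne z_2\}\,e^{\mathrm i\xi z_3}$ gives, for real $s$,

$$
K(s)\int\sigma^{\mathrm is}g_\xi\,w\,d\nu=0,\qquad K(s)=\mathbb E\big[|u_1-u_2|^{\mathrm is};\,u_1\ne u_2\big]. \tag{A.1}
$$

The function $K$ is continuous and $K(0)>0$. The integral is entire in $s$, so it vanishes identically. By Fourier uniqueness in $\log\sigma$ and (∗), $w\nu=0$. Hence $\nu=0$.

**Case 2: all moments of $u^+$ are finite.** By Assumption 2(ii), all moments of $u$ are finite. Suppose that $\nu\ne0$.

*Step 1: Normalizations.* Let $q_p=\|u^+\|_p$ and $\gamma=1/(2r)$. The sequence $q_p/p^\gamma$ is unbounded over the integers. Otherwise

$$
\mathbb E\exp\{(u^+)^r\}=1+\sum_{k\ge1}q_{rk}^{rk}/k!
$$

would be finite.

Replace $u$ by $u-\mathbb Eu$ and $\lambda$ by $\lambda+\sigma\mathbb Eu$. This changes $\|u^\pm\|_p$ by at most a constant. Thus $q_p/p^\gamma$ is still unbounded, and for some $C$ we have $\|u\|_p\le Cq_p$ for all $p\ge1$.

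Multiply $(\lambda,\sigma)$ by a constant so that the largest $\sigma$ in the support of $\nu$ equals one. This changes only the value of $a$. We may also assume that $|\nu|$ has total mass one, that $|\lambda|\le L$ on its support, that $a\ge L$, and that $c\le1$.

*Step 2: Choice of moments.* By considering record values of $q_p/p^\gamma$, we obtain infinitely many integers $m$ such that

$$
q_m\ge m^\gamma,\qquad q_p\le(p/m)^\gamma q_m\quad(1\le p\le m).
$$

Fix $\delta\in(0,1/4)$ with $C(2\delta)^\gamma\le c/6$. For such an $m$ and an integer $n\in[m,2m]$, put

$$
W=q_n+L,\qquad k=\lceil\delta m\rceil,\qquad J=\Big\lceil\frac{\delta m}{2\log m}\Big\rceil,\qquad M=\max_{1\le t\le3}|z_t|.
$$

All bounds below hold for large $m$, uniformly in $n$, in $\xi$, and over the support of $\nu$. We have $k+J\le2\delta m$. For integers $1\le p\le2\delta m$, we also have $\|z_t\|_p\le L+cq_m/6\le cW/3$. Consequently, for integers $p\ge0$,

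$$
\mathbb E(z_0^+)^p\le W^p\quad(p\le n),\qquad\mathbb EM^p\le3(cW/3)^p\quad(p\le2\delta m). \tag{A.2}
$$

*Step 3: Removing the intercept.* For each $(\lambda,\sigma)$,

$$
q_n^n\sigma^n=\mathbb E\big[\{(z_0-\lambda)^+\}^n\big].
$$

The event $\{z_0\le a\}$ contributes at most $(a+L)^n$. On $\{z_0>a\}$ we have $z_0-\lambda>0$ and can expand the power. Multiplying by $g_\xi$ and integrating gives

$$
q_n^n\Big|\int\sigma^ng_\xi\,d\nu\Big|\le(a+L)^n+\sum_{j=0}^n\binom nj|B_j|, \tag{A.3}
$$

where

$$
B_j=\int\lambda^jg_\xi\,\mathbb E[z_0^{n-j};\,z_0>a]\,d\nu.
$$

*Step 4: Terms with $j>J$.* Here $|B_j|\le L^jW^{n-j}$ and $\binom nj\le(2em/J)^j$. Since $W\ge m^\gamma$, we have $2emL/(JW)\le m^{-\gamma/2}\le1/2$. Therefore

$$
\sum_{j>J}\binom nj|B_j|\le W^nm^{-\gamma J/2}\le W^ne^{-\gamma\delta m/4}. \tag{A.4}
$$

*Step 5: Terms with $j\le J$.* By Lemma A.1 and the conditional independence of the $z_t$,

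$$
B_j=\int\mathbb E\big[z_0^{n-j}H_j(z_1,z_2)e^{\mathrm i\xi z_3};\,z_0>a\big]\,d\nu.
$$

The event $\{M\le cz_0\}$ contributes zero, because the signed law vanishes on the cone. On its complement, $z_0^k\le(M/c)^k$. Using (A.2),

$$
|B_j|\le(4j)^jc^{-k}\,W^{n-j-k}\cdot3(cW/3)^{j+k}\le3(4j)^je^{-\delta m}W^n.
$$

Since $\binom nj(4j)^j\le(8em)^j$ and $J\log(8em)=\delta m/2+o(m)$,

$$
\sum_{j\le J}\binom nj|B_j|\le3(J+1)(8em)^Je^{-\delta m}W^n=W^ne^{-\delta m/2+o(m)}. \tag{A.5}
$$

*Step 6: Conclusion.* We have $(W/q_n)^n\le\exp(2mL/q_m)=e^{o(m)}$. Moreover, $((a+L)/q_n)^n$ decays faster than any exponential in $m$. Let $\kappa=\delta\min\{1,\gamma\}/5$. Then (A.3)–(A.5) imply

$$
\Big|\int\sigma^ng_\xi\,d\nu\Big|\le e^{-\kappa m}\qquad(m\le n\le2m)
$$

for infinitely many $m$.

By Lemma A.2, the $\sigma$-marginal of $g_\xi\nu$ vanishes on $(\sigma_*,1]$, where $\sigma_*<1$ does not depend on $\xi$. By (∗), $\nu$ vanishes on $\{\sigma>\sigma_*\}$. This contradicts the normalization in Step 1. ∎

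## B Proof of Theorem 2.1

### B.1 Two Lemmas

**Lemma B.1.** *Let $F$ be nondegenerate. Suppose that $(z_1,\ldots,z_4)$ has the same law under $(G,F)$ and $(\tilde G,\tilde F)$, where $G$ and $\tilde G$ are laws of $(\lambda,\sigma)$ with compact support in $\mathbb R\times(0,\infty)$. Then $\tilde F$ is the image of $F$ under an increasing affine map.*

**Proof.** We first recall Kotlarski's argument. Let $v$ be bounded and independent of the iid variables $\eta_1,\eta_2$, and likewise for $\tilde v,\tilde\eta_1,\tilde\eta_2$. Suppose that $(v+\eta_1,v+\eta_2)$ and $(\tilde v+\tilde\eta_1,\tilde v+\tilde\eta_2)$ have the same law.

Near zero, the ratio of characteristic functions $R=\varphi_{\tilde\eta}/\varphi_\eta=\varphi_v/\varphi_{\tilde v}$ satisfies $R(s+t)=R(s)R(t)$. Hence $R(s)=e^{\mathrm ics}$ there, for a real constant $c$. Since $\varphi_v$ and $\varphi_{\tilde v}$ are entire, $\tilde v$ has the law of $v-c$. Since their zeros are isolated, $\tilde\eta$ has the law of $\eta+c$.

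The event $\{z_1\ne z_2,\ z_3\ne z_4\}$ has positive probability and is independent of $(\lambda,\sigma)$. Conditional on it, apply the argument to $\log|z_1-z_2|$ and $\log|z_3-z_4|$, with $v=\log\sigma$. After rescaling $\tilde u$, the function $K$ in (A.1) is the same in both models.

Next,

$$
\mathbb E\big[|z_3-z_4|^{\mathrm is}e^{\mathrm i(\xi_1z_1+\xi_2z_2)};\,z_3\ne z_4\big]=K(s)\,\mathbb E\big[\sigma^{\mathrm is}e^{\mathrm i(\xi_1z_1+\xi_2z_2)}\big].
$$

The last expectation is entire in $s$, and $K\ne0$ near zero. So $(\sigma,z_1,z_2)$ has the same law in both models. Choose a value of $\sigma$ at which the conditional laws agree, and apply Kotlarski's argument with $v=\lambda$. It shows that the rescaled $\tilde F$ is a translate of $F$. ∎

**Lemma B.2.** *Let $F$ have support unbounded above. Let $\nu$ be a finite signed measure on $(-\infty,0]$ such that $\nu*F$ vanishes on some $(a,\infty)$. Then $\nu=0$ in each of two cases:*

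*(i) $\mathbb Ee^{su}<\infty$ for all $s>0$;*

*(ii) $\mathbb Ee^{su}=\infty$ for all $s>0$, and $\int e^{-\epsilon v}d|\nu|<\infty$ for some $\epsilon>0$.*

**Proof.** Let $V(s)=\int e^{sv}d\nu$ and $Q(s)=\int e^{sv}d(\nu*F)$. Both are holomorphic for $\operatorname{Re}s>0$ and continuous up to the imaginary axis.

(i) For real $s>0$ we have $V(s)\,\mathbb Ee^{su}=Q(s)=O(e^{as})$. Also $\mathbb Ee^{su}\ge\bar F(b)e^{bs}$ for every $b$. Hence, for each $b>0$, the function $e^{bs}V(s)$ is bounded on the positive real axis. It has exponential type, and on the imaginary axis it is bounded by $|\nu|(\mathbb R)$.

Apply the Phragmén–Lindelöf principle first to the two quadrants and then to the half-plane. This gives $|e^{bs}V(s)|\le|\nu|(\mathbb R)$ for $\operatorname{Re}s\ge0$. Letting $b\to\infty$ yields $V=0$.

(ii) Put $A_+(s)=\mathbb E[e^{su};u>0]$ and $A_-(s)=\mathbb E[e^{su};u\le0]$. On the imaginary axis,

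$$
VA_+=Q-VA_-.
$$

The left side is holomorphic for $-\epsilon<\operatorname{Re}s<0$, and the right side for $\operatorname{Re}s>0$. Both are continuous up to the axis. By Morera's theorem they define a single holomorphic function near zero.

If $\nu\ne0$, division by $V$ extends $A_+$ meromorphically to a neighborhood of zero. There is no pole at zero, since $A_+$ is bounded on the negative real axis. A distribution whose characteristic function is analytic near zero has a finite exponential moment (Lukacs, 1970, Chapter 7). Applied to the law of $u$ given $u>0$, this contradicts the hypothesis. ∎

### B.2 Proof of the Theorem

Fix a regressor path for which the two observable laws agree, and write $\tau_t=\beta'x_{t-1}$.

**Step 1: Common coefficients and error distribution.** By Assumption 2(i), the event $\{y_1>a\}$ has positive probability for every $a$. Conditional on it, $u_2,\ldots,u_5$ remain iid and independent of the bounded pair $(\lambda,\sigma)$.

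Thus, as $a\to\infty$, the ratio $y_2/y_1$ converges in conditional probability to $\rho$ under $\theta$, and to $\max\{\tilde\rho,0\}$ under $\tilde\theta$. It follows that $\tilde\rho=\rho$. Similarly $y_t^*/y_1\to\rho^{t-1}$, so the conditional probability of censoring in periods $2,\ldots,5$ tends to zero.

Along a subsequence, the conditional laws of $(\lambda,\sigma)$ under the two structures converge to compactly supported laws $G$ and $\tilde G$. The observable vector $(y_t-\rho y_{t-1})_{t=2}^5$ then converges in law to $(\tau_t+\lambda+\sigma u_t)_{t=2}^5$ with $(\lambda,\sigma)\sim G$. It also converges to the analogous vector under $\tilde\theta$.

The second coordinate of this limit minus the first is symmetric about $\beta'(x_2-x_1)$. A distribution has at most one center of symmetry, so $(\beta-\tilde\beta)'(x_2-x_1)=0$ for almost every path. Assumption 1 gives $\tilde\beta=\beta$. By Lemma B.1, we can renormalize $\tilde\theta$ so that $\tilde F=F$.

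**Step 2: Units with a positive outcome.** Let $t\le T-4$, and let $D\subset\{y_t>0\}$ be an event determined by $y_{0:t}$. Define

$$
\nu_D(B)=\mathbb P_\theta\{(\lambda,\sigma)\in B,\,D\}-\mathbb P_{\tilde\theta}\{(\lambda,\sigma)\in B,\,D\}.
$$

On $D$, for $j=0,\ldots,3$,

$$
y_{t+1+j}^*\ge\rho^jz_{t+1}-\sum_{l=1}^j\rho^{j-l}|z_{t+1+l}|-\sum_{l=0}^j\rho^{j-l}|\tau_{t+1+l}|.
$$

Choose $c$ small and $a$ large, so that all four lower bounds are positive whenever $z_{t+1:t+4}\in\mathcal C(a,c)$. For a Borel set $B\subset\mathcal C(a,c)$, the event $D\cap\{z_{t+1:t+4}\in B\}$ then equals

$$
D\cap\big\{y_{t+1},\ldots,y_{t+4}>0,\ \ (y_s-\rho y_{s-1}-\tau_s)_{s=t+1}^{t+4}\in B\big\}.
$$

This event is observable, so it has the same probability under both structures. The errors after period $t$ are independent of $(\lambda,\sigma,y_{0:t})$. Hence the signed law of four replicates under $\nu_D$ vanishes on $\mathcal C(a,c)$. Theorem 2.3 gives $\nu_D=0$, which proves part (i).

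**Step 3: The initial condition.** Let $\mu=\Gamma-\tilde\Gamma$. Step 2 with $t=0$ shows that $\mu$ is concentrated on $\{y_0^*\le0\}$. Disintegrate it as

$$
\mu=H(d\lambda,d\sigma)\,\mu_{\lambda,\sigma}(dv),
$$

where $H$ is the $(\lambda,\sigma)$-marginal of $|\mu|$.

Step 2 with $t=1$ shows that, for $H$-almost every $(\lambda,\sigma)$,

$$
\int\bar F\Big(\frac{y-\lambda-\tau_1-\rho v}{\sigma}\Big)\mu_{\lambda,\sigma}(dv)=0.
$$

This holds first for all rational $y\ge0$, and then for all $y\ge0$ by right-continuity.

Let $\nu$ be the image of $\mu_{\lambda,\sigma}$ under $v\mapsto\rho v/\sigma$. It is concentrated on $(-\infty,0]$, and $\nu*F$ vanishes on a right half-line. There are three cases.

- Under (a), $\nu$ has compact support, so it is zero by the definition of mean-periodicity.
- Under (b), it is zero by Lemma B.2(i).
- Under (c), it has an exponential moment for $H$-almost every $(\lambda,\sigma)$, so it is zero by Lemma B.2(ii).

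In each case $\mu=0$. ∎

## C Proof of Theorem 2.2

**Part (i).** Let $\nu$ satisfy (2). Write $\mu^{[b]}$ for the image of a measure $\mu$ under $v\mapsto bv$, and $\delta_v$ for a point mass. Put

$$
\omega=(\delta_0-\delta_{-1})*\nu^{[\rho^{-1}]}*\cdots*\nu^{[\rho^{-(T+1)}]}.
$$

This measure has compact support and total mass zero. It is nonzero, because its Fourier transform is a product of nonzero entire functions.

Set $\sigma=1$. For constants $m$ and $\lambda$ to be chosen, define

$$
\omega_0=\omega*\delta_m,\qquad\omega_t=\omega_{t-1}^{[\rho]}*F*\delta_\lambda.
$$

Then $\omega_t$ is a translate of

$$
\omega^{[\rho^t]}*F*F^{[\rho]}*\cdots*F^{[\rho^{t-1}]}.
$$

For $t\le T+1$, each factor $F^{[\rho^j]}$ can be paired with a factor $\nu^{[\rho^j]}$ of $\omega^{[\rho^t]}$. Each pair has support bounded above, and so does $\omega_t$. Also $\omega_t\ne0$, because $\varphi$ does not vanish near zero. Let $b_t$ be the largest point of its support.

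The numbers $c_t=b_t-\rho b_{t-1}-\lambda$, for $1\le t\le T+1$, depend on neither $m$ nor $\lambda$. Choose $\lambda>\max_t|c_t|$, and then choose $m$ so that $b_T=0$. The recursion gives

$$
b_t\le0\quad(0\le t\le T),\qquad b_{T+1}>0.
$$

Scale $\omega_0$ so that its positive and negative parts are probability measures. Use them as the laws of $y_0^*$ under $\Gamma$ and $\tilde\Gamma$. Let $S$ be the difference of the two laws of the latent path. Its period-$t$ marginal is $\omega_t$.

Let $A_t$ be the event that the first positive outcome occurs in period $t$. We claim that, for $t\le T$, the measure $S$ vanishes on all events of the form $A_t\cap\{(y_t^*,y_{t+1}^*,\ldots)\in E\}$. If the claim holds for all earlier periods, then for Borel $B\subset(0,\infty)$,

$$
S(A_t\cap\{y_t^*\in B\})=\omega_t(B)-\sum_{s<t}S(A_s\cap\{y_t^*\in B\})=\omega_t(B). \tag{C.1}
$$

For $t\le T$ the right side is zero. The two latent processes have the same Markov transition kernel, so the claim follows for period $t$.

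Thus the two laws of $y_{0:T}$ agree away from the all-zero history. Since both have mass one, they agree everywhere. At $t=T+1$, however, (C.1) is nonzero for some $B$, because $b_{T+1}>0$. So the all-zero history has positive probability, and its two predictive distributions differ.

**Part (ii).** We use the threshold stability of the Pareto family and the familiar nonidentifiability of binomial mixtures. Let $\bar F(u)=u^{-\kappa}$ for $u\ge1$. Take $\lambda=-1$, $y_0^*=0$, and $\sigma\in(0,1]$. With $\pi=\sigma^\kappa$,

$$
\mathbb P\{y_t>v\mid\sigma\}=\pi(1+v)^{-\kappa},\qquad v\ge0.
$$

Hence the law of $y_{0:T}$ depends only on the first $T$ moments of $\pi$.

Consider the points $\pi_j=(j+1)/(T+2)$, for $j=0,\ldots,T+1$. Assign mass $2^{-T}\binom{T+1}{j}$ to the even $j$ under $\Gamma$, and to the odd $j$ under $\tilde\Gamma$. A finite difference of order $T+1$ annihilates polynomials of degree at most $T$, but not $(1-\pi)^{T+1}$. So the laws of $y_{0:T}$ agree, while the probabilities of $y_{0:T+1}=0$ differ. ∎

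## D Proof of Theorem 3.1

Write $P_0=P_{\theta_0}$. A family that is compact in total variation is separable, and therefore dominated. Under condition (iii), the theorem of Schwartz (1965) states that the posterior probability of every weak neighborhood of the true law of $Y_i$ tends to one almost surely.

For $\epsilon>0$, the set $\{P_\theta:\|P_\theta-P_0\|\ge\epsilon\}$ is compact. Its $Y_i$-marginals form a weakly compact set, which by Theorem 2.1 excludes the true marginal. Its posterior probability therefore tends to zero. Hence

$$
\mathbb E_{\theta_0}\int\|P_\theta-P_0\|\,\Pi(d\theta\mid Y_{1:N})\longrightarrow0. \tag{D.1}
$$

Let $Q_i=\int P_\theta\,\Pi(d\theta\mid Y_j,\,j\ne i)$. Bayes' rule gives $\hat P_i=Q_i(\cdot\mid Y_i)$, and $Q_i$ is independent of $Y_i$ under $\theta_0$. For any fixed law $Q$,

$$
\mathbb E_{\theta_0}\|Q(\cdot\mid Y_i)-P_0(\cdot\mid Y_i)\|\le2\|Q-P_0\|.
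$$

This follows from the triangle inequality, applied through the law that has the $Y_i$-marginal of $P_0$ and the conditional distribution of $Q$. Applying (D.1) with $N-1$ units yields $\mathbb E_{\theta_0}\varepsilon_N\to0$.

Given $Y_{1:N}$, the future outcomes are independent with laws $P_0(\cdot\mid Y_i)$. The coverage frequency therefore has conditional variance at most $1/(4N)$, and its conditional mean is within $\varepsilon_N$ of $1-\alpha$. This proves the coverage statement.

Finally, sets with true average conditional coverage of at least $1-\alpha+\varepsilon_N$ have average posterior coverage of at least $1-\alpha$. They are feasible in the minimization that defines the $C_i$, so their average length cannot be smaller. ∎
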